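\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[UKenglish]{babel}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\MISE}{MISE}
\DeclareMathOperator{\ISB}{ISB}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\begin{document}

\title{Finite sample admissibility of kernels for distribution function estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel is inadmissible at sample size $n$ if another kernel, used with the same bandwidth, has no larger mean integrated squared error (MISE) for any distribution and smaller MISE for some. The admissible kernels for estimating a distribution function are characterised for each $n$, among all symmetric kernels and among the nonnegative ones. The Gaussian kernel is always admissible, and attains the infeasible minimum MISE exactly at an explicit normal mixture. Kernels of order above two, including the sinc kernel, are never admissible.

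The uniform kernel, although asymptotically the best nonnegative kernel, is beaten at every $n$ by an explicit nonnegative kernel, simultaneously for all distributions. The same is true of the Epanechnikov kernel in density estimation. The exact order of the largest uniform reduction in MISE is found for the Gaussian-based, sinc and standard polynomial kernels.

\medskip
\noindent\textbf{Key Words and Phrases:} complete class, exact MISE, Gaussian-based kernel, uniform kernel, Epanechnikov kernel, positive definite function.

\medskip
\noindent\textbf{MSC 2020 subject classifications}: 62G05, 62C15
\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be drawn independently from a distribution function (cdf) $F$ in the class $\cF$ of absolutely continuous cdfs with finite mean. Given a symmetric kernel $k$ with integral $K$ and a bandwidth $h>0$, the kernel estimator of $F$ (Nadaraya, 1964) and its mean integrated squared error are
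\begin{equation}\label{est}
\widehat F(x;h)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad
\MISE=\E\int\{\widehat F(x;h)-F(x)\}^2\dd x .
\end{equation}
The unit step $K=H$ gives the empirical distribution function.

Large sample theory gives definite advice on the choice of $k$. For smooth $F$, kernels of higher order are asymptotically better than those of second order. Among nonnegative kernels the uniform kernel is best for estimating $F$ (Jones, 1990), and that of Epanechnikov (1969) is best for estimating its density. Exact calculations in the manner of Marron and Wand (1992) are less definite. Oryshchenko (2016) computes the MISE of \eqref{est} at normal mixtures for the uniform kernel, the sinc kernel and the Gaussian-based kernels of Wand and Schucany (1990). The rankings change with $F$ and $n$, and the Gaussian kernel sometimes beats the uniform. He also remarks that no optimality property of the Gaussian-based kernels is known in this problem. For densities, Byholt and Hjort (1996) find that the Gaussian kernel beats the Epanechnikov kernel in normal samples of size two and three, and Hansen (2005) chooses the kernel order by minimax regret over a family of mixtures.

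These comparisons are made at particular distributions. This paper asks which kernels can be discarded on the basis of $n$ alone, because another kernel does better \emph{whatever the distribution}.

The closest earlier result is that of Cline (1988) for density estimation; see also Tsybakov (2009, Section 1.3). Cline requires a single competitor to be at least as good for all densities \emph{and all sample sizes}, and proves that a kernel is then admissible exactly when its Fourier transform takes values in $[0,1]$. The Gaussian-based kernels of every order and the sinc kernel pass this test. The uniform and Epanechnikov kernels fail it, but the competitors, obtained by truncating the transform, take negative values. Their standing among nonnegative kernels is therefore left open. Since $n$ is known to the statistician, it is natural to let the competitor depend on it. Admissibility in this sense does not appear to have been studied, in either class of kernels.

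The answer is summarised in Table \ref{tab}. Of the kernels compared by Oryshchenko (2016), the second order Gaussian kernel is the only one that is ever admissible, and it is admissible for all $n$. Each of the others is beaten by a margin that is uniform in $F$.

\begin{table}[ht]\centering
\begin{tabular}{lll}\hline\hline
Kernel & Competitors & Order of the margin\\\hline
Gaussian, Laplace, logistic, triangular & all & $0$ (admissible)\\
Gaussian-based of order $2r\ge4$ & all & $hn^{-2+1/(2r)}$\\
Sinc & all & $hn^{-2}$\\
Uniform & nonnegative & $hn^{-7/3}$\\
Epanechnikov, biweight, triweight & nonnegative & $hn^{-1}$\\\hline\hline
\end{tabular}
\caption{Largest reduction in the MISE of \eqref{est} available for all $F$ at once}\label{tab}
\end{table}

Section \ref{main} characterises the admissible kernels and treats the Gaussian-based and sinc kernels. Section \ref{unif} deals with the uniform kernel and other nonnegative kernels, Section \ref{dens} with density estimation, and Section \ref{concl} contains some closing comments. All proofs are in Appendix \ref{proofs}.

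\section{Main results}\label{main}
Integrals without limits are over the real line. The norm and inner product of $L^2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $R(g)=\|g\|^2$. For a cdf $D$, $(A*D)(x)=\int A(x-y)\dd D(y)$. The standard normal cdf is $\Phi$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants for all $n\ge1$.

\subsection{Kernels and admissibility}
Let $\cK$ be the set of functions $K$ for which $K-H$ is odd and square integrable, functions equal almost everywhere being identified. This is the class of symmetric kernels with finite MISE, and it contains the sinc kernel. Let $\cP$ consist of the cdfs in $\cK$, which correspond to nonnegative kernels. Both sets are convex and closed for the distance $\|K-L\|$. The transform of $K\in\cK$ is
\[
\varphi_K(t)=1+t\int\sin(tx)\{K(x)-H(x)\}\dd x,
\]
the integral being taken in the sense of Plancherel. It equals $\int\cos(tx)\dd K(x)$ when $K$ has bounded variation.

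Write $M_n(K,F)$ for the MISE with $h=1$. With bandwidth $h$ the MISE is $hM_n(K,F(h\,\cdot))$. An inequality between two kernels that holds for all $F$ therefore holds at every bandwidth, and also after each kernel is given its own best bandwidth.

Let $\cC$ be $\cK$ or $\cP$. Say that $L$ \emph{dominates} $K$ at $n$ if $M_n(L,F)\le M_n(K,F)$ for all $F\in\cF$, with strict inequality for some $F$. A kernel $K\in\cC$ is \emph{$n$-admissible in $\cC$} if no $L\in\cC$ dominates it at $n$. The margin by which $K$ can be beaten is
\begin{equation}\label{margin}
\Delta_n(K;\cC)=\sup_{L\in\cC}\,\inf_{F\in\cF}\{M_n(K,F)-M_n(L,F)\}\ \ge0 .
\end{equation}

\subsection{Admissible kernels}
Let $D_F$ be the cdf of $X_1-X_2$. Differences in MISE depend on $F$ only through $D_F$, and are affine in it. Let $\cD\subset\cP$ be the closed convex hull of $\{D_F:F\in\cF\}$. Its elements are the laws of $X_1-X_2$ when $F$ is drawn from a finitely supported prior, and their limits. The same set results if $\cF$ is replaced by the finite normal mixtures. For $D\in\cD$ write $\rho=\varphi_D$, so that $0\le\rho\le1$, and put
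\begin{equation}\label{Q}
Q=Q_n(K,D)=nD-(n-1)K*D .
\end{equation}

\begin{theorem}\label{T1}
Let $n\ge1$, $\cC\in\{\cK,\cP\}$ and $K\in\cC$. The following are equivalent.
\begin{enumerate}
\item[(a)] $K$ is $n$-admissible in $\cC$.
\item[(b)] $\Delta_n(K;\cC)=0$.
\item[(c)] For some $D\in\cD$, $K$ is the point of $\cC$ nearest to $Q_n(K,D)$.
\end{enumerate}
When $\cC=\cK$, condition (c) reads
\begin{equation}\label{wiener}
\varphi_K=\frac{n\rho}{1+(n-1)\rho}\quad\text{almost everywhere.}
\end{equation}
If the conditions fail, the supremum in \eqref{margin} is attained by a unique $L\in\cC$, and $L$ is $n$-admissible in $\cC$.
\end{theorem}

Thus a kernel is either admissible or beaten by a fixed positive amount at every distribution. With $\rho=|\varphi_F|^2$, where $\varphi_F$ is the characteristic function of $F$, \eqref{wiener} is the optimal kernel of Watson and Leadbetter (1963) and Abdous (1993). Its MISE is the infeasible minimum
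\[
\MISE^*=\frac1{2\pi}\int\frac{\rho(1-\rho)}{t^2\{1+(n-1)\rho\}}\dd t .
\]
Averaging the MISE over a prior goes back to Whittle (1958), and Theorem \ref{T1} is a complete class theorem in the tradition of Wald (1950). Its use here rests on the fact that $\rho$ must be a characteristic function, which is much more restrictive than $0\le\rho\le1$.

\begin{corollary}\label{C1}
(i) A kernel that is $n$-admissible in $\cC$ is $m$-admissible in $\cC$ for all $m>n$.
(ii) A kernel is admissible in $\cC$ at every sample size if and only if it belongs to $\cD$.
(iii) If $K\ne H$ and $1-\varphi_K(t)=o(t^2)$ as $t\to0$, then $K$ is not $n$-admissible in $\cK$ for any $n$.
\end{corollary}

Part (ii) covers the Gaussian, Laplace, logistic and triangular kernels, which are the laws of $X_1-X_2$ for normal, exponential, Gumbel and uniform data. Part (iii) covers every kernel of order above two and every flat-top kernel.

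\subsection{Gaussian kernel}
Admissibility only requires a kernel to be optimal for a prior, or a limit of priors. The Gaussian kernel is optimal for a single distribution.

\begin{theorem}\label{T2}
For $n\ge1$ and $h>0$ let
\[
F(x)=\sum_{j=0}^\infty\pi_j\,\Phi\Big(\frac{x}{h\sqrt{j+1/2}}\Big),\qquad
\pi_j=\frac1{\sqrt n}\binom{2j}{j}\Big(\frac{n-1}{4n}\Big)^j .
\]
For samples of size $n$ from this normal mixture, $\Phi(\cdot/h)$ is the unique minimiser of $M_n(\cdot,F)$ over $\cK$. In particular, the Gaussian kernel with bandwidth $h$ attains $\MISE^*$.
\end{theorem}

Hence no kernel can displace the Gaussian, even one that is given the best bandwidth for each $F$.

\subsection{Higher order and infinite order kernels}
The Gaussian-based kernel $G_{2r}$ of order $2r$ and the sinc kernel $G^*_\infty$ have transforms
\[
\varphi_{G_{2r}}(t)=e^{-t^2/2}\sum_{s=0}^{r-1}\frac{(t^2/2)^s}{s!},\qquad
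\varphi_{G^*_\infty}(t)=\mathbf 1\{|t|\le1\}.
\]
By Corollary \ref{C1}, their margins are positive for every $n$ unless $r=1$.

\begin{theorem}\label{T3}
For each fixed $r\ge2$, $\Delta_n(G_{2r};\cK)\asymp n^{-2+1/(2r)}$. For the sinc kernel, $\Delta_n(G^*_\infty;\cK)\asymp n^{-2}$.
\end{theorem}

Together, Theorems \ref{T2} and \ref{T3} show that $G_{2r}$ attains $\MISE^*$ at some distribution if and only if $r=1$, whatever the sample size.

\section{Uniform kernel}\label{unif}
Let $u=\frac12\mathbf 1_{[-1,1]}$, with cdf $U$. A nonnegative competitor can be written down using the function
\begin{equation}\label{w}
w(x)=\tfrac1{840}(1-|x|)_+^5(1+5|x|+8x^2),
\end{equation}
which has four continuous derivatives and a nonnegative Fourier transform (Wendland, 1995). On $[-1,1]$, $w^{(4)}(x)=(1-|x|)(1-7|x|+8x^2)$.

\begin{theorem}\label{T4}
For $n\ge1$ let
\[
l_n=u+\tfrac1{16}n^{-2/3}\big(w^{(4)}+n^{-2/3}w^{(2)}\big).
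\]
Then $l_n$ is a symmetric probability density on $[-1,1]$, and its cdf $L_n$ satisfies
\[
M_m(U,F)-M_m(L_n,F)\ \ge\ \frac{n^{-4/3}}{80640\,m}\qquad\text{for all }F\in\cF\text{ and }1\le m\le n .
\]
The order is best possible: $\Delta_n(U;\cP)\asymp n^{-7/3}$. No member of $\cP$ dominates $U$ at infinitely many sample sizes.
\end{theorem}

The uniform kernel is therefore never the best nonnegative kernel, for any distribution, bandwidth or sample size. The last assertion reconciles this with Jones (1990): the competitor must change with $n$, and it tends to $u$.

The two terms of the perturbation have different roles. The term $w^{(4)}$ raises the transform at all frequencies and leaves the second moment unchanged. This helps at every $F$ to first order, but the gain disappears as $F$ becomes diffuse. The smaller term $w^{(2)}$ increases the second moment of the kernel, which supplies a gain in that limit.

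The other standard polynomial kernels are beaten by a competitor that does not depend on $n$.

\begin{theorem}\label{T5}
Let $k$ be a probability density that vanishes outside $[-1,1]$ and equals a positive, even, nonconstant polynomial on $(-1,1)$. There are a symmetric probability density $l$ on $[-1,1]$ and $c>0$ such that $M_n(K,F)-M_n(L,F)\ge c/n$ for all $n$ and all $F\in\cF$. Moreover, $\Delta_n(K;\cP)\asymp n^{-1}$.
\end{theorem}

It might be thought that these kernels fail because their transforms change sign, as in Cline's theorem, or because they are not smooth. The next result shows that neither is an obstacle within $\cP$.

\begin{theorem}\label{T6}
Let $F$ be normal and $n\ge2$. The unique minimiser of $M_n(\cdot,F)$ over $\cP$ has a density that vanishes outside a bounded interval $[-b,b]$, is smooth on it, decreases strictly on $[0,b]$, and has jumps at $\pm b$. Its transform changes sign. It is $n$-admissible in $\cP$, but is not admissible in $\cK$ at any sample size.
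\end{theorem}

\section{Density estimation}\label{dens}
Let $M_n'(k,f)$ be the MISE of $n^{-1}\sum_ik(x-X_i)$ as an estimator of a square integrable density $f$. With bandwidth $h$, the margins below are divided by $h$. Let $e(x)=\frac34(1-x^2)_+$ be the Epanechnikov kernel. The perturbation used for the uniform kernel works here too.

\begin{theorem}\label{T7}
For $n\ge1$ let $e_n=e+\frac1{128}n^{-2/5}(w^{(4)}+n^{-2/5}w^{(2)})$. Then $e_n$ is a continuous symmetric probability density supported on $[-1,1]$, and
\[
M_n'(e,f)-M_n'(e_n,f)\ \ge\ 8\times10^{-6}\,n^{-9/5}
\]
for every square integrable density $f$. The order is best possible:
\[
\sup_l\,\inf_f\{M_n'(e,f)-M_n'(l,f)\}\asymp n^{-9/5},
\]
where $l$ ranges over the symmetric square integrable probability densities.
\end{theorem}

So the Epanechnikov kernel is inadmissible, at every sample size, within the very class in which it is asymptotically optimal.

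\section{Concluding remarks}\label{concl}
The results give a finite sample reason to prefer the Gaussian kernel that does not appeal to smoothness or convenience. At every $n$ it is exactly optimal for some distribution. The uniform kernel and the kernels of higher order are exactly optimal for none.

The margins are small, and the results should be read as statements of principle. They do not say that the Gaussian kernel dominates the others, nor that negative lobes are undesirable, since \eqref{wiener} often has them. What is always suboptimal is to make the second moment of the kernel exactly zero.

The bandwidth has been taken to be nonrandom throughout. Domination under a data-driven bandwidth is a separate question, and the best constants in Theorems \ref{T3}--\ref{T5} and \ref{T7} have not been determined.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
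Abdous, B. (1993). Note on the minimum mean integrated squared error of kernel estimates of a distribution function and its derivatives. \emph{Comm. Statist. Theory Methods} 22, 603--609.

Byholt, M. and Hjort, N. L. (1996). Sometimes nonparametrics beat parametrics, even when the model is right. University of Oslo; arXiv:2603.18590.

Chac\'on, J. E., Monfort, P. and Tenreiro, C. (2014). Fourier methods for smooth distribution function estimation. \emph{Statist. Probab. Lett.} 84, 223--230.

Cline, D. B. H. (1988). Admissible kernel estimators of a multivariate density. \emph{Ann. Statist.} 16, 1421--1427.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. \emph{Theory Probab. Appl.} 14, 153--158.

Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

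Hansen, B. E. (2005). Exact mean integrated squared error of higher order kernel estimators. \emph{Econometric Theory} 21, 1031--1057.

Jones, M. C. (1990). The performance of kernel density functions in kernel distribution function estimation. \emph{Statist. Probab. Lett.} 9, 129--132.

Marron, J. S. and Wand, M. P. (1992). Exact mean integrated squared error. \emph{Ann. Statist.} 20, 712--736.

Nadaraya, E. A. (1964). Some new estimates for distribution functions. \emph{Theory Probab. Appl.} 9, 497--500.

Oryshchenko, V. (2016). Exact mean integrated squared error and bandwidth selection for kernel distribution function estimators. arXiv:1606.06993.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wald, A. (1950). \emph{Statistical Decision Functions}. Wiley.

Wand, M. P. and Schucany, W. R. (1990). Gaussian-based kernels. \emph{Canad. J. Statist.} 18, 197--204.

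Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I. \emph{Ann. Math. Statist.} 34, 480--491.

Wendland, H. (1995). Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. \emph{Adv. Comput. Math.} 4, 389--396.

Whittle, P. (1958). On the smoothing of probability density functions. \emph{J. Roy. Statist. Soc. B} 20, 334--343.
\par\endgroup

\section*{Appendix}
\appendix
Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. For an even function $p$, $\hat p(t)=\int\cos(tx)p(x)\dd x$. Two facts from Feller (1971, Chapter XV) are used: a characteristic function equal to $1-o(t^2)$ near zero is identically one, and a nonnegative characteristic function of a bounded density is integrable.

\section{Proofs}\label{proofs}
\textbf{The difference of two risks.} Splitting the MISE into integrated squared bias and variance gives
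\[
nM_n(K,F)=(n-1)\ISB+\E\|K(\cdot-X_1)-F\|^2,
\]
where $\ISB=\|(K-H)*F\|^2=\langle K-H,(K-H)*D_F\rangle$. The last term equals $\E\|K-F(\cdot+X_1)\|^2$, and $F(\cdot+X_1)$ has mean $D_F$. Hence
\begin{equation}\label{risk}
nM_n(K,F)=(n-1)\langle K-H,(K-H)*D_F\rangle+\|K-D_F\|^2+c_F,
\end{equation}
with $c_F$ finite and free of $K$. For $K,L\in\cK$ and $D\in\cD$, put $N=L-K$ and define $\Gamma=\Gamma_n(L,K;D)$ by
\begin{equation}\label{G1}
n\Gamma=2\langle Q-K,N\rangle-\|N\|^2-(n-1)\langle N,N*D\rangle,
\end{equation}
with $Q$ as in \eqref{Q}. By \eqref{risk}, $\Gamma_n(L,K;D_F)=M_n(K,F)-M_n(L,F)$. Since $0\le\rho\le1$, we have $0\le\langle N,N*D\rangle\le\|N\|^2$. With $\nu=\varphi_L-\varphi_K$ and $B=n-(n-1)\varphi_K$, the transform of $Q$ is $B\rho$, and Plancherel's theorem gives
\begin{equation}\label{G2}
n\Gamma=\frac1{2\pi}\int t^{-2}\big[2(B\rho-\varphi_K)\nu-\{1+(n-1)\rho\}\nu^2\big]\dd t .
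\end{equation}
Every real even $\nu$ with $\nu/t\in L^2$ arises from some $L\in\cK$.

Clearly $\Gamma$ is affine in $D$. It also has the following continuity property: if $\|D_j-H\|$ is bounded and $D_j\to D$ in distribution, then $\Gamma_n(L,K;D_j)\to\Gamma_n(L,K;D)$. Indeed, $Q-K=D-K-(n-1)(K-H)*D$. Here $D_j-K\to D-K$ weakly in $L^2$, being bounded and almost everywhere convergent. For $A,A'\in L^2$, $\langle A,A'*D_j\rangle$ is the integral against $D_j$ of a bounded continuous function, and so converges too. In particular $\Gamma$ is norm continuous in $D$. The infimum over $F$ in \eqref{margin} is therefore an infimum over $\cD$, and
\begin{equation}\label{upper}
\Delta_n(K;\cC)\le\sup_{L\in\cC}\Gamma_n(L,K;D)\le n^{-1}\|Q-K\|^2<\infty\qquad\text{for each }D\in\cD .
\end{equation}

\medskip\noindent\textbf{Closure properties of $\cD$.} Convolution with a cdf is a contraction in $L^2$, so $\|D_F-D_{F'}\|\le2\|F-F'\|$. Any cdf $F$ with $F-H\in L^2$ can be approximated in norm by finite normal mixtures. Hence $D_F\in\cD$ for all such $F$, and in particular $K*K\in\cD$ for $K\in\cP$. The set $\cD$ is closed under convolution, because $D_F*D_{F'}=D_{F*F'}$ and convolution is continuous and affine in each argument. Finally, $\|K^{*j}-H\|\le j\|K-H\|$ for $K\in\cP$, so mixtures of convolution powers with geometrically decreasing weights converge in norm.

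\medskip\noindent\textbf{Proof of Theorem \ref{T1}.} It is immediate that (a) implies (b). Condition (c) means that
\begin{equation}\label{proj}
\langle Q-K,L-K\rangle\le0\qquad\text{for all }L\in\cC .
\end{equation}
If it holds, \eqref{G1} gives $\Gamma_n(L,K;D)<0$ for every $L\ne K$ in $\cC$. Then $\Gamma_n(L,K;D_F)<0$ for some $F$, so $L$ does not dominate $K$. Thus (c) implies (a).

Assume (b), and let $\cC_1=\{L\in\cC:\|L-K\|\le1\}$. The minimax theorem of Fan (1953) permits the interchange of a maximum over a compact convex set and an infimum over a convex set, provided the function is concave and upper semicontinuous in the first variable and convex in the second. It applies to $\Gamma$ on $\cC_1\times\cD$, with the weak topology on $\cC_1$. So there are $D_j\in\cD$ with $\max_{L\in\cC_1}\Gamma_n(L,K;D_j)\to0$.

Put $d_j=\|D_j-K\|$. If $d_j\ge1$, then $L=K+(D_j-K)/d_j$ lies in $\cC_1$, and \eqref{G1} gives
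\[
n\Gamma_n(L,K;D_j)\ge2d_j-2(n-1)\|K-H\|-n .
\]
Hence $d_j$ is bounded. Since $x\{1-D_j(x)\}^2\le\|D_j-H\|^2$ for $x>0$, the sequence is tight. A subsequence converges in distribution, and weakly in $L^2$, to some $D$. As $\cD$ is closed and convex, $D\in\cD$. By the continuity property, $\Gamma_n(L,K;D)\le0$ on $\cC_1$. Apply this to $K+\varepsilon(L-K)$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$ to obtain \eqref{proj}. Thus (b) implies (c).

When $\cC=\cK$, $Q$ itself belongs to $\cC$, so (c) says that $\varphi_K=B\rho$. This is \eqref{wiener}.

Finally, let $J(L)=\inf_F\Gamma_n(L,K;D_F)$. By \eqref{G1}, $J(L)+\|L-K\|^2/n$ is concave and upper semicontinuous, $J(K)=0$, and $J(L)\to-\infty$ as $\|L-K\|\to\infty$. So $J$ has a unique maximiser on $\cC$. A kernel dominating it would be a second maximiser. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Corollary \ref{C1}.} (i) Let $D$ be as in (c) for sample size $n$. If $\cC=\cK$, put $\theta=n/m$ and $D'=\sum_{j\ge1}\theta(1-\theta)^{j-1}D^{*j}\in\cD$. Its transform $\rho'=\theta\rho/\{1-(1-\theta)\rho\}$ satisfies
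\[
\frac{m\rho'}{1+(m-1)\rho'}=\frac{n\rho}{1+(n-1)\rho}.
\]
If $\cC=\cP$, note that
\[
\Big\{\frac{n-(n-1)z}{m-(m-1)z}\Big\}^{1/2}
=\sqrt{\frac nm}\,\exp\Big\{\sum_{j\ge1}\frac{(1-1/m)^j-(1-1/n)^j}{2j}\,z^j\Big\}
=\sum_{j\ge0}c_jz^j,
\]
where the $c_j$ are nonnegative, geometrically small and sum to one. Thus $\Lambda=\sum_jc_jK^{*j}\in\cP$ and $D'=D*\Lambda*\Lambda\in\cD$. Comparing transforms gives $Q_m(K,D')=Q_n(K,D)$. In both cases (c) holds at $m$.

(ii) For $n=1$, $Q=D\in\cC$, so (c) says that $K\in\cD$. Now use (i).

(iii) If \eqref{wiener} holds, then $1-\varphi_K=(1-\rho)/\{1+(n-1)\rho\}\ge(1-\rho)/n$. So $1-\rho=o(t^2)$, whence $\rho\equiv1$ and $K=H$. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{T2}.} The binomial series gives $\sum_j\pi_jz^j=\{n-(n-1)z\}^{-1/2}$. So the weights sum to one, and $F\in\cF$. With $K=\Phi(\cdot/h)$ and $z=\varphi_K(t)=e^{-h^2t^2/2}$,
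\[
\rho=|\varphi_F|^2=\frac{z}{n-(n-1)z}=\frac{\varphi_K}{B}.
\]
Hence $Q=K$, and \eqref{G1} gives $M_n(L,F)\ge M_n(K,F)+\|L-K\|^2/n$ for all $L\in\cK$. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{T3}.} Each margin is positive and finite, by Corollary \ref{C1}, Theorem \ref{T1} and \eqref{upper}. It is therefore enough to consider large $n$. For these kernels $0\le\varphi_K\le1$, so $B\ge1$. Put $\rho_n=\varphi_K/B$. For $K=G_{2r}$,
\[
\rho_n=\frac1{1+n\omega},\qquad \omega=\frac1{\varphi_K}-1,\qquad \omega(t)\sim\frac{t^{2r}}{2^rr!}\quad(t\to0),
\]
and we write $\tau=n^{-1/(2r)}$.

\emph{Lower bounds.} Let $p\ge0$ be even, smooth and compactly supported, and take $\nu=\varepsilon t^2\hat p/B$ in \eqref{G2}. For every $D\in\cD$ and $\varepsilon>0$,
\[
n\Gamma\ge2\varepsilon\Big(\int p\dd D+A\Big)-n\varepsilon^2R(p'),\qquad A=-\frac1{2\pi}\int\hat p\,\rho_n\dd t .
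\]
If $A>0$, drop $\int p\dd D\ge0$ and optimise over $\varepsilon$ to get
\begin{equation}\label{lower}
\Delta_n(K;\cK)\ge\frac{A^2}{n^2R(p')} .
\end{equation}
For the sinc kernel $\rho_n=\mathbf 1_{[-1,1]}$, so $A=-\int p(y)\sin y/(\pi y)\dd y$. Any fixed nonzero $p$ supported in $\pi<|y|<2\pi$ gives $\Delta_n\ge cn^{-2}$.

For $G_{2r}$, $\rho_n(\tau s)\to\rho_\infty(s)=\{1+s^{2r}/(2^rr!)\}^{-1}$. This limit is integrable and equals $1-o(s^2)$ near zero, so it is not a characteristic function. Its inverse Fourier transform is thus negative on some symmetric open set. Choose a nonzero $p_0\ge0$, even, smooth and compactly supported in that set, and let $p(y)=p_0(\tau y)$. Then $R(p')=\tau R(p_0')$ and, by dominated convergence, $A\to-(2\pi)^{-1}\int\hat p_0\rho_\infty>0$. So \eqref{lower} gives $\Delta_n\ge cn^{-2}\tau^{-1}$.

\emph{Upper bounds.} Maximise the integrand of \eqref{G2} over $\nu$ and use $1+(n-1)\rho\ge n\rho$. For every $D\in\cD$,
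\begin{equation}\label{ub}
\Delta_n(K;\cK)\le\frac1{2\pi n^2}\int_{\{\rho\ne\rho_n\}}\frac{(B\rho-\varphi_K)^2}{t^2\rho}\dd t,
\qquad |B\rho-\varphi_K|\le(1-\rho)+n(1-\varphi_K).
\end{equation}
Let $f_0$ be the convolution of the density $\frac3{2\pi}(\sin x/x)^4$ with the uniform density on $[-\frac12,\frac12]$. It has finite variance and $f_0(x)\ge c/(1+x^4)$. Its characteristic function $\varphi_0$ is positive on $(-4,4)$ and zero elsewhere.

Consider first $G_{2r}$. Near zero, $\omega(t)$ is $t^{2r}$ times a smooth positive function, while $1+\omega(t)$ is $e^{t^2/2}$ divided by a positive polynomial. Hence $|t^j\omega^{(j)}(t)|\le C(1+t^2)^j\omega(t)$ for $j\le4$, and $\omega(t)\ge ct^{2r}(1+t^2)^8$. By the chain rule,
\[
\big|t^j(\rho_n^{1/2})^{(j)}(t)\big|\le C(1+t^2)^j\{n\omega(t)\}^{-1/2}\le C(\tau/|t|)^r,\qquad 0\le j\le4 .
\]
Let $\chi$ be smooth and even, with $0\le\chi\le1$, $\chi=0$ on $[-1,1]$ and $\chi=1$ outside $[-2,2]$. For $a\ge1$ put $T=a\tau$ and $\eta(s)=\chi(s)\rho_n(Ts)^{1/2}$. Since $r\ge2$, the last display bounds the $L^1$ norms of $\eta$ and $\eta^{(4)}$ by $Ca^{-r}$, with $C$ free of $a$. The inverse transform of $\eta$ is therefore at most $Ca^{-r}/(1+x^4)$ in absolute value. Fix $a$ so that this bound is at most $f_0$. As $\eta(0)=0$, $\varphi_0+\eta$ is then the characteristic function of a density with finite mean. So $\rho(t)=(\varphi_0+\eta)^2(t/T)$ is the transform of a member of $\cD$, and $\rho=\rho_n$ for $|t|\ge4T$.

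For $|s|\le4$ we have $n\{1-\varphi_K(Ts)\}\le n\omega(Ts)\le Cs^2$. Also $1-\rho(Ts)\le Cs^2$, because $\eta$ vanishes on $[-1,1]$. Finally $\rho(Ts)\ge c$, because $\varphi_0\ge c$ for $|s|\le2$ and $\eta\ge c$ for $2\le|s|\le4$. Thus \eqref{ub} gives
\[
\Delta_n\le Cn^{-2}\int_{-4T}^{4T}t^{-2}(t/T)^4\dd t\le Cn^{-2}\tau^{-1}.
\]

For the sinc kernel, let $a_j=2^{-j}$, $j\ge1$. Let $F_j$ have density $\frac14a_jf_0(\frac14a_jx)[1+\cos\{(1-a_j)x\}]$. Its characteristic function is
\[
\varphi_0\Big(\frac{4t}{a_j}\Big)+\frac12\varphi_0\Big(\frac{4(t-1+a_j)}{a_j}\Big)+\frac12\varphi_0\Big(\frac{4(t+1-a_j)}{a_j}\Big).
\]
This equals one at zero and vanishes outside $[-1,1]$. It is at least $c$ when $a_j/2\le1-|t|\le3a_j/2$ and, for $j=1$, when $|t|\le1/4$. Moreover $1-|\varphi_{F_j}|^2\le C\min(1,t^2/a_j^2)$, so $\|D_{F_j}-H\|\le Ca_j^{-1/2}$. The mixture $D$ of the $D_{F_j}$ with weights proportional to $a_j^{3/4}$ therefore converges in norm and lies in $\cD$. Its transform vanishes outside $[-1,1]$, and inside it satisfies
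\[
\rho(t)\ge c(1-|t|)^{3/4},\qquad 1-\rho(t)\le C|t|^{3/4}.
\]
Now \eqref{ub} gives $\Delta_n\le Cn^{-2}\int_{-1}^1|t|^{-1/2}(1-|t|)^{-3/4}\dd t\le Cn^{-2}$. \hfill$\blacksquare$

\medskip
The remaining proofs use two further facts. First, let $K,L\in\cP$ have densities $k,l$ supported on $[-1,1]$. Put $\psi(k)=\int K(1-K)$, which equals $(2\pi)^{-1}\int t^{-2}(1-\varphi_K^2)\dd t$ (Chac\'on et al., 2014, Lemma 1). Then \eqref{G2} can be rearranged as
\begin{equation}\label{G3}
n\Gamma=\frac1{2\pi}\int t^{-2}\rho\,\nu\,\Theta\dd t+\psi(l)-\psi(k),\qquad \Theta=2+(n-1)(2-\varphi_K-\varphi_L),
\end{equation}
where
\begin{equation}\label{aux}
0\le\Theta\le2+nt^2,\qquad \psi(l)-\psi(k)=\int N(1-2K)-\|N\|^2 .
\end{equation}
The second fact describes $Q$ for normal data.

\begin{lemma}\label{L1}
Let $n\ge2$, $K\in\cP\setminus\{H\}$ and $D=\Phi(\cdot/s)$. Then $q=Q'$ is smooth and even. There are $0<b<y_0$ such that $q$ is positive and strictly decreasing on $[0,y_0)$ and negative on $(y_0,\infty)$, while $Q<1$ on $[0,b)$ and $Q>1$ on $(b,\infty)$.
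\end{lemma}
\noindent\textbf{Proof.} By the symmetry of $K$, $q=D'\{n-(n-1)S\}$, where
\[
S(y)=\int e^{-z^2/(2s^2)}\cosh(yz/s^2)\dd K(z).
\]
We have $S(0)\le1$, and $S$ increases strictly to infinity on $[0,\infty)$. This gives the claims about $q$. Thus $Q$ increases from $Q(0)=\frac12$ on $[0,y_0]$ and then decreases to $Q(\infty)=1$, which gives the claims about $Q$. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{T4}.} On $[0,1]$,
\[
840w=1-7x^2+35x^4-56x^5+35x^6-8x^7,\qquad w^{(3)}=x(1-x)^2(1-2x).
\]
Direct integration gives
\[
\bar w:=\int w=\tfrac1{1260},\qquad R(w^{(3)})=4\bar w,\qquad R(w^{(4)})=192\bar w .
\]
Also $0\le\hat w\le\bar w$ and, on $[-1,1]$, $|w^{(4)}|\le2(1-|x|)$ and $|w^{(2)}|\le1-|x|$. For $0<\tau\le1$ and $j=3,4$, integration by parts gives
\begin{equation}\label{poinc}
R(w^{(j)}+\tau^2w^{(j-2)})=R(w^{(j)})-2\tau^2R(w^{(j-1)})+\tau^4R(w^{(j-2)})\le R(w^{(j)}).
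\end{equation}
The last step uses the Poincar\'e inequality $R(g')\ge(\pi/2)^2R(g)$ for $g$ vanishing at $\pm1$.

\emph{Domination.} Put $\tau=n^{-1/3}$ and $\varepsilon=\tau^2/16$. The perturbation $l_n-u=\varepsilon(w^{(4)}+\tau^2w^{(2)})$ integrates to zero and is at most $3/16$ in absolute value, so $l_n$ is a density. Here $N=\varepsilon(w^{(3)}+\tau^2w')$, and $1-2U(x)=-x$ on $[-1,1]$. By \eqref{aux} and \eqref{poinc},
\[
\psi(l_n)-\psi(u)\ge\varepsilon\tau^2\bar w-4\varepsilon^2\bar w=\tfrac34\varepsilon\tau^2\bar w .
\]
The transform $\nu=\varepsilon t^2(t^2-\tau^2)\hat w$ is nonnegative for $|t|\ge\tau$. At any sample size $m\le n$, the first term on the right of \eqref{G3} is therefore at least
\[
-\frac{\varepsilon\bar w}{2\pi}\int_{-\tau}^\tau(\tau^2-t^2)(2+nt^2)\dd t
=-\varepsilon\tau^2\bar w\Big(\frac{4\tau}{3\pi}+\frac2{15\pi}\Big)\ge-\tfrac12\varepsilon\tau^2\bar w .
\]
So $m\Gamma_m(L_n,U;D)\ge\varepsilon\tau^2\bar w/4=n^{-4/3}/80640$ for every $D\in\cD$.

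\emph{Sharpness.} Take $K=U$ and $D=\Phi(\cdot/s)$, so that $\hat q(t)=e^{-s^2t^2/2}[1+(n-1)\{1-\varphi_U(t)\}]$. If $s=\lambda n^{1/3}$, the substitution $t=vn^{-1/3}$ and dominated convergence give
\[
2Q(1)-1=\frac1\pi\int\hat q\,\varphi_U\dd t\ \longrightarrow\ \frac1{6\pi}\int v^2e^{-\lambda^2v^2/2}\dd v=\frac1{3\sqrt{2\pi}\,\lambda^3}.
\]
The limit exceeds one at $\lambda=\frac12$ and is below one at $\lambda=1$. For large $n$ we can thus choose $s\in[n^{1/3}/2,n^{1/3}]$ with $Q(1)=1$. For this $s$,
\[
\sup|q''|\le\frac1{2\pi}\int t^2e^{-s^2t^2/2}(1+nt^2/6)\dd t\le Cn^{-2/3}.
\]
Since $q$ is even and has mean $\frac12$ on $[-1,1]$, it follows that $|Q-U|\le Cn^{-2/3}$ there. By Lemma \ref{L1} and symmetry, $(Q-U)(L-U)\le0$ outside $[-1,1]$ for every $L\in\cP$. So \eqref{G1} gives
\begin{equation}\label{sharp}
n\Gamma_n(L,U;D)\le Cn^{-2/3}\|L-U\|-\|L-U\|^2\le Cn^{-4/3}.
\end{equation}
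With \eqref{upper}, this bounds the margin. It also shows that any $L\in\cP$ dominating $U$ at a large $n$ has $\|L-U\|\le Cn^{-2/3}$, which proves the last assertion. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{T5}.} Let $k(x)=\sum_{j=0}^dc_jx^{2j}$ on $(-1,1)$, with $d\ge1$ and $c_d\ne0$. Finitely many moments of a smooth function with compact support in $(-\frac12,\frac12)$ can be prescribed at will. Choose such a function $\gamma$ with integral one, vanishing moments of orders $1,\dots,2d-1$, and moment $\mu$ of order $2d$, where $c_0+2c_d\mu<0$. Let $v(x)=\int\gamma(y)\gamma(x+y)\dd y$. Then $v$ is even and smooth, has compact support in $(-1,1)$, and satisfies $\hat v\ge0$. Moreover
\[
\int kv=\iint k(x-y)\gamma(x)\gamma(y)\dd x\dd y=c_0+2c_d\mu<0 .
\]
For small $\varepsilon>0$, $l=k-\varepsilon v''$ is a probability density, and by \eqref{aux}
\[
\psi(l)-\psi(k)=-2\varepsilon\int kv-\varepsilon^2R(v')>0 .
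\]
Since $\nu=\varepsilon t^2\hat v\ge0$, \eqref{G3} gives $n\Gamma\ge\psi(l)-\psi(k)$ for all $n$ and $D$.

For the upper bound take $D$ as in \eqref{sharp}, and write $\Gamma_n(L,K;D)=\Gamma_n(L,U;D)+\Gamma_n(U,K;D)$. The first term is at most $Cn^{-7/3}$ for all $L\in\cP$. As $|\varphi_U-\varphi_K|\le t^2$, \eqref{G3} bounds $n$ times the second by
\[
\frac1{2\pi}\int e^{-s^2t^2/2}(2+nt^2)\dd t+\psi(u)-\psi(k)\le C .
\]
Now apply \eqref{upper}. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{T6}.} By \eqref{risk}, $M_n(\cdot,F)$ is continuous, strictly convex and coercive. It has a unique minimiser $K$ on $\cP$, which is therefore $n$-admissible in $\cP$. The first order condition is \eqref{proj}, so $K$ is the point of $\cP$ nearest to $Q=Q_n(K,D_F)$. We have $K\ne H$, since otherwise $Q=D_F$ would be its own nearest point.

By Lemma \ref{L1}, the function $\min\{\max(Q,0),1\}$ belongs to $\cP$. It is nearest to $Q$ among all functions with values in $[0,1]$, so it equals $K$. Hence $k=q\mathbf 1_{[-b,b]}$ with $q(b)>0$, and $k$ has the stated shape. If $\varphi_K$ were nonnegative it would be integrable, and $k$ would have a continuous version. So $\varphi_K$ changes sign, and \eqref{wiener} fails at every sample size. \hfill$\blacksquare$

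\medskip\noindent\textbf{Proof of Theorem \ref{T7}.} With $\rho=|\varphi_F|^2$,
\[
M_n'(k,f)=\frac1{2\pi}\int\{\rho(1-\hat k)^2+(1-\rho)\hat k^2/n\}\dd t
\]
(Watson and Leadbetter, 1963). Let $K$ be the cdf of $e$. Then $n\{M_n'(e,f)-M_n'(l,f)\}$ is given by the right side of \eqref{G2} without the weight $t^{-2}$. Consequently
\begin{align}
n\{M_n'(e,f)-M_n'(l,f)\}&=\frac1{2\pi}\int\rho\,\nu\,\Theta\dd t+R(e)-R(l)\label{D1}\\
&\le2\langle q-e,l-e\rangle-R(l-e),\label{D2}
\end{align}
where $q$ is the derivative of $Q_n(K,D_F)$.

\emph{Domination.} Put $\tau=n^{-1/5}$ and $\varepsilon=\tau^2/128$. On $[-1,1]$, $|e_n-e|\le3\varepsilon(1-|x|)\le e$, so $e_n$ is a density. Integration by parts gives $\int ew^{(4)}=0$ and $\int ew^{(2)}=-\frac32\bar w$. Hence, by \eqref{poinc},
\[
R(e)-R(e_n)\ge3\varepsilon\tau^2\bar w-192\varepsilon^2\bar w=\tfrac32\varepsilon\tau^2\bar w .
\]
As before $\nu\ge0$ for $|t|\ge\tau$, so the first term in \eqref{D1} is at least
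\[
-\frac{\varepsilon\bar w}{2\pi}\int_{-\tau}^\tau t^2(\tau^2-t^2)(2+nt^2)\dd t
=-\varepsilon\tau^2\bar w\Big(\frac{4\tau^3}{15\pi}+\frac2{35\pi}\Big)\ge-\tfrac18\varepsilon\tau^2\bar w .
\]
The total is at least $\frac{11}8\varepsilon\tau^2\bar w>8\times10^{-6}n^{-4/5}$.

\emph{Sharpness.} By \eqref{D2} the margin is finite for each $n$, so let $n$ be large. Take $f$ normal with $D_F=\Phi(\cdot/s)$, so that $\hat q=e^{-s^2t^2/2}\{1+(n-1)(1-\hat e)\}$, where $1-\hat e(t)\sim t^2/10$ as $t\to0$. If $s=\lambda n^{1/5}$, then
\[
-q''(0)=\frac1{2\pi}\int t^2\hat q\dd t\ \longrightarrow\ \frac3{10\sqrt{2\pi}\,\lambda^5}.
\]
So we can choose $s\in[n^{1/5}/2,n^{1/5}]$ with $q''(0)=-\frac32$. For this $s$,
\[
\sup|q^{(4)}|\le\frac1{2\pi}\int t^4\hat q\dd t\le Cn^{-2/5},\qquad q(0)=\frac1{2\pi}\int\hat q\dd t\to\infty .
\]
Taylor's theorem gives $|q-q(1)-e|\le Cn^{-2/5}$ on $[-1,1]$, and $q(1)>0$. By Lemma \ref{L1}, $q\le q(1)$ outside $[-1,1]$, where $l-e\ge0$. Since $\int(l-e)=0$,
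\[
\langle q-e,l-e\rangle=\int\{q-q(1)-e\}(l-e)\le Cn^{-2/5}\|l-e\| .
\]
The right side of \eqref{D2} is therefore at most $Cn^{-4/5}$, uniformly in $l$. \hfill$\blacksquare$

\end{document}
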